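# DISTRIBUTED SOLUTION OF DISCOUNTED STOCHASTIC GAMES IN Õ(√n) SWEEPS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the information exchange needed to solve a discounted dynamic programming problem whose transition probabilities are held by several processors. The problem has $n$ states, and its Bellman equation applies a known sup-norm nonexpansive map to $m\ge n$ expected costs. Finite zero-sum stochastic games have this form. Call one product with the transition matrix a sweep. We show that $\tilde O(\sqrt n)$ sweeps suffice for a randomized algorithm, and that $\tilde O(m\sqrt n)$ bits per link suffice for a deterministic protocol. The hidden factors are polylogarithmic in $m$, the horizon, and the inverse accuracy. We also show that $\Omega(\sqrt n/\log^6n)$ sweeps are necessary, already for turn-based games with two controls per state and with horizon and inverse accuracy polynomial in $n$. The processors work in rounds, and their local computation is not restricted.

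## 1. Introduction

Bertsekas [1] proved that value iteration converges when it is divided among processors that exchange their estimates asynchronously. One possible benefit he named was a smaller exchange of information. It is natural to ask how small this exchange can be made when the discount factor $\alpha$ is close to one. Value iteration needs a number of sweeps proportional to the horizon $1/(1-\alpha)$, and every sweep must be communicated.

There are two known ways to remove this dependence for problems as general as stochastic games [2]. One is to recover or transmit the whole $m\times n$ transition matrix. The other is the method of Chen, Li, and Yannakakis [3], which in its sharpened form solves any sup-norm contraction with $\tilde O(n)$ evaluations. The table compares these with our result.

| Method | Sweeps | Bits per link |
|---|---|---|
| Value iteration | $\tilde O(1/(1-\alpha))$ | $\tilde O(n/(1-\alpha))$ |
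| Recovery of the matrix | $n$ | $\tilde O(mn)$ |
| Method of [3] | $\tilde O(n)$ | $\tilde O(n^2)$ |
| This paper | $\tilde O(\sqrt n)$ | $\tilde O(m\sqrt n)$ |

One might expect $n$ sweeps to be unavoidable at long horizons. Up to logarithms, $n$ evaluations are necessary for a black-box sup-norm contraction [4], and $n$ products are necessary for a general positive definite linear system [5]. We show that for stochastic games the answer is $\sqrt n$, up to logarithms. The bound on bits improves on all three methods when the horizon is long and $m$ is well below $n^{3/2}$. With a bounded number of controls per state it is $\tilde O(n^{3/2})$. We know of no earlier subquadratic bound for such games at long horizons.

Communication complexity in optimization goes back to Tsitsiklis and Luo [6]. The bounds of [7] for general linear programs are at least quadratic in the dimension. A nearly linear bound is known for deterministic problems with one controller and polynomially bounded costs [8]. For a class of federated Q-learning methods, a number of rounds nearly proportional to the horizon is necessary [9].

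Our method first makes the $\sqrt n$ largest entries of each row public. What remains of the row is spread over many states. The main step shows that a problem with spread-out transitions can be solved as if it had few states.

Several ingredients are borrowed. The halving of a set of candidate solutions is the idea of [3]. Splitting the transition matrix is classical [10], and Rust [11] used random states to approximate problems with regular transition densities. Our shrinking threshold resembles continuation in sparse recovery [12], and large entries are located with the sketch of [13]. The lower bound combines pointer chasing [14] with Gaussian conditioning of the kind used in [5].

Section 2 defines the problem, and Section 3 gives the model and the algorithm. The upper bounds are proved in Section 4 and the lower bound in Section 5.

## 2. Problem Formulation

The states are $x=1,\dots,n$, and $\|\cdot\|$ is the sup norm. The data are:

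1. a discount factor $\alpha\in(0,1)$ and costs $g\in[0,1-\alpha]^m$, where $m\ge n$;
2. a nonnegative $m\times n$ matrix $P$, each of whose rows $P_j$ has sum at most one;
3. a map $F:[0,1]^m\to[0,1]^n$ with $\|F(Q)-F(Q')\|\le\|Q-Q'\|$.

By the contraction mapping theorem the equation

$$J^*=F(g+\alpha PJ^*)\tag{1}$$

has a unique solution in $[0,1]^n$. Given $\varepsilon\in(0,1]$, we seek an *$\varepsilon$-solution*, meaning a vector $J$ with $\|J-J^*\|\le\varepsilon$. We write

$$\lambda=\log_2\frac{2m}{(1-\alpha)\varepsilon}.$$

**Example 1 (Stochastic Control).** The rows are indexed by state-control pairs $(x,u)$, and $F(Q)(x)=\min_uQ(x,u)$. Bounded costs can be brought into $[0,1-\alpha]$ by a shift and a scaling.

**Example 2 (Zero-Sum Stochastic Games).** The rows are indexed by triples $(x,u,v)$, and $F(Q)(x)$ is the value of the matrix game $Q(x,\cdot,\cdot)$. Then (1) is Shapley's equation [2]. The game is *turn-based* if only one player has a choice at each state, so that $F(Q)(x)$ is a minimum or a maximum.

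**Example 3 (Minimax Control).** The rows are indexed by a state $x$, a control $u$, and one of finitely many transition models $w$. Here $F(Q)(x)=\min_u\max_wQ(x,u,w)$.

## 3. A Model and an Algorithm for Distributed Solution

The nodes are joined by a tree of two-way links. All of them know $F$, $\alpha$, and $\varepsilon$. Each pair $(g_j,P_j)$ is known to one node. We use two measures of cost.

- **Bits.** Messages are arbitrary, and we count the bits that cross each link. At the end every node must hold an $\varepsilon$-solution.
- **Sweeps.** The costs $g$ are known, but $P$ is accessible only by choosing a vector $J$ and receiving $PJ$ exactly. We count these products.

Local computation is free in both cases.

We first describe an algorithm for an arbitrary mapping $T:[0,1]^n\to[0,1]^n$ with spread-out dependence. Section 4 reduces (1) to this case. For a probability vector $\nu$ and a scalar $C\ge1$, define

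$$\|D\|_C=\max\Big\{\sum_xp(x)|D(x)|\ :\ 0\le p\le C\nu,\ \sum_xp(x)\le1\Big\}.$$

Note that $\|D\|_C\le\|D\|$.

**Assumption (A):** The pair $(\nu,C)$ is known, and there is $J^*\in[0,1]^n$ such that

$$\|T(J)-J^*\|\le\alpha\|J-J^*\|_C,\qquad\forall J\in[0,1]^n.\tag{2}$$

This holds for the Bellman mapping of a control problem or game, with any number of controls, if every transition probability into $x$ is at most $C\nu(x)$.

Set $\delta=(1-\alpha)^2\varepsilon/40$, and let $V$ be the set of multiples of $\delta$ in $[0,1]$. Put

$$\Lambda=\lceil\log_2|V|\rceil,\qquad d=\lceil16C\ln(C\Lambda)\rceil.$$

An *evaluation* at $J$ returns any vector $\tilde T(J)\in[0,1]^n$ within $\delta/20$ of $T(J)$.

A *guess* is a list $(x_1,v_1),\dots,(x_d,v_d)$ of states $x_i$ and values $v_i\in V$. Its *weight* is $\nu(x_1)\cdots\nu(x_d)$. Its *distance* from a vector $Z$ is $\max_i|v_i-Z(x_i)|$. The algorithm starts with all guesses and repeats four steps.

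1) Choose $Z\in[0,1]^n$ to minimize the weighted sum of the distances of the remaining guesses. Ties are broken by a fixed rule.

2) Set $Y_0=Z$ and $\tau_t=\frac12(\frac45)^t$. For $t=0,1,\dots$, as long as $2\tau_t>\delta$, let

$$X_t(x)=\text{the point of }[Y_t(x)-\tau_t,\ Y_t(x)+\tau_t]\text{ nearest to }Z(x),\qquad Y_{t+1}=\tilde T(X_t).\tag{3}$$

Call the last vector obtained $Y$.

3) If $\|\tilde T(Y)-Y\|\le(1-\alpha)\varepsilon/2$, stop and output $Y$.

4) Keep a guess only if, at every index $i$ that attains its distance from $Z$,

$$\big(v_i-Z(x_i)\big)\big(Y(x_i)-Z(x_i)\big)>0.\tag{4}$$

Each $X_t(x)$ lies between $Z(x)$ and $Y_t(x)$, so all evaluations take place in $[0,1]^n$. The algorithm is deterministic. Nodes that see the same evaluations can therefore run identical copies of it, and the vectors $X_t$ need not be transmitted.

## 4. Convergence Analysis

The first result bounds the number of evaluations independently of the number of states.

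**Proposition 1:** Under Assumption (A), the algorithm stops with an $\varepsilon$-solution after $O\big(C\Lambda^2\log(C\Lambda)\big)$ evaluations, where $\Lambda=O\big(\log\frac{2}{(1-\alpha)\varepsilon}\big)$.

**Proof:** Consider one iteration. Let $q$ be the least number $s\ge0$ such that $\nu\{x:|J^*(x)-Z(x)|>s\}\le1/(4C)$. Call $x$ *exceptional* if $|J^*(x)-Z(x)|>q$. The exceptional states have measure at most $1/(4C)$, and the minimality of $q$ gives

$$\nu\{x:|J^*(x)-Z(x)|\ge q\}\ge\frac1{4C}.\tag{5}$$

*Step 2 removes the effect of the exceptional states.* We claim that

$$\|J^*-Y_t\|\le\alpha q+2\tau_t.\tag{6}$$

This is true for $t=0$, since $2\tau_0=1$. Suppose it holds for $t$. At every state,

$$|J^*(x)-X_t(x)|\le\|J^*-Y_t\|+\tau_t\le q+3\tau_t.$$

Now let $x$ be nonexceptional. If $X_t(x)\ge Z(x)$, then $J^*(x)-X_t(x)\le q$. If $X_t(x)<Z(x)$, then $X_t(x)=Y_t(x)+\tau_t$ by (3), so that

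$$J^*(x)-X_t(x)\le\|J^*-Y_t\|-\tau_t\le q+\tau_t.$$

The symmetric argument bounds $X_t(x)-J^*(x)$. Thus $|J^*(x)-X_t(x)|\le q+\tau_t$ at all nonexceptional states.

A vector $p\le C\nu$ gives mass at most $1/4$ to the exceptional states. Hence $\|J^*-X_t\|_C\le q+\frac32\tau_t$. The evaluation error is at most $\delta/20<\tau_t/10$, so (2) yields

$$\|J^*-Y_{t+1}\|\le\alpha q+\tfrac85\tau_t=\alpha q+2\tau_{t+1}.$$

This proves (6). Step 2 therefore ends, after $O(\Lambda)$ evaluations, with

$$\|J^*-Y\|\le\alpha q+\delta.\tag{7}$$

*The stopping test.* If the algorithm stops, then by (2)

$$\|Y-J^*\|\le\tfrac12(1-\alpha)\varepsilon+\tfrac{\delta}{20}+\alpha\|Y-J^*\|,$$

and $Y$ is an $\varepsilon$-solution. If it does not stop, then (2) and (7) give

$$\frac{20\delta}{1-\alpha}=\frac{(1-\alpha)\varepsilon}2<\frac\delta{20}+2\|Y-J^*\|\le\frac\delta{20}+2q+2\delta.$$

In that case

$$(1-\alpha)q>8\delta.\tag{8}$$

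*Step 4 keeps at most half of the weight.* Clipping a vector to $[0,1]^n$ increases no distance, so $Z$ minimizes the weighted sum over all of $\mathbb R^n$. Let $\sigma(x)=1$ if $Y(x)\ge Z(x)$ and $\sigma(x)=-1$ otherwise. Replace $Z$ by $Z+s\sigma$ for a small $s>0$. By (4), the distance of each kept guess falls by exactly $s$. Every other distance rises by at most $s$. Since $Z$ is a minimizer, the kept weight is at most the discarded weight.

*Step 4 keeps almost all true guesses.* Call a guess *true* if each $v_i$ is $J^*(x_i)$ rounded down to $V$. The true guesses have total weight one initially.

Suppose a true guess contains a state from the set in (5). Its distance from $Z$ is then at least $q-\delta$. At any index $i$ attaining this distance, (7) and (8) give

$$|J^*(x_i)-Z(x_i)|\ge q-2\delta>\alpha q+\delta\ge|J^*(x_i)-Y(x_i)|.$$

So $Y(x_i)-Z(x_i)$ has the same strict sign as $J^*(x_i)-Z(x_i)$. The same is true of $v_i-Z(x_i)$, because $q-2\delta>\delta$. Hence (4) holds and the guess is kept. By (5), the true guesses lose weight at most $e^{-d/(4C)}$ in one iteration.

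*Counting the iterations.* The initial total weight is $|V|^d\le2^{d\Lambda}$. If $N=d\Lambda+2$ iterations pass without stopping, then

$$1-Ne^{-d/(4C)}\le2^{-N}2^{d\Lambda}=\tfrac14.$$

Put $w=C\Lambda$, and note that $w\ge6$. Then

$$Ne^{-d/(4C)}\le(16w\ln w+w+2)\,w^{-4}<\tfrac12,$$

which is a contradiction. The algorithm thus makes $O(d\Lambda)$ iterations, each with $O(\Lambda)$ evaluations. **Q.E.D.**

We now return to (1), with no assumption on how the transition probabilities are spread.

**Proposition 2:** For every problem of the form (1), and in particular for Examples 1–3:

(a) A deterministic protocol finds an $\varepsilon$-solution with $O(m\sqrt n\,\lambda^4)$ bits on each link.

(b) A randomized algorithm finds an $\varepsilon$-solution, with probability at least $1-1/(8m)$, using $O(\sqrt n\,\lambda^3)$ sweeps.

**Proof:** Let $k=\lceil\sqrt n\rceil$. Suppose first that each row has been split as

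$$P_j=B_j+\rho_jL_j,\qquad B_j\ge0,\quad\rho_j\ge0,\tag{9}$$

where $B_j$ and $\rho_j$ are public and $L_j$ is a probability vector with entries at most $1/k$. When $\rho_j=0$ we take $L_j$ uniform.

For $u\in[0,1]^m$, let $R(u)\in[0,1]^n$ be the unique solution $J$ of

$$J=F\Big(\big(g_j+\alpha B_jJ+\alpha\rho_ju_j\big)_{j=1}^m\Big).$$

The map $R$ can be computed from public data once $g$ is public. The entries of $B_j$ sum to at most $1-\rho_j$. Hence $\Delta=\|R(u)-R(u')\|$ satisfies $\Delta\le\alpha\max\{\Delta,\|u-u'\|\}$, which implies

$$\|R(u)-R(u')\|\le\alpha\|u-u'\|.\tag{10}$$

Define $T(J)=R(LJ)$, where $L$ has rows $L_j$. Equations (1) and (9) give $T(J^*)=J^*$. By (10), Assumption (A) holds with $\nu$ uniform and $C=n/k\le\sqrt n$. Proposition 1 then solves the problem with $O(\sqrt n\,\lambda^3)$ evaluations of $T$. It remains to construct (9) and to count the cost.

(a) Each node rounds its costs and transition probabilities down to multiples of $\theta=(1-\alpha)\varepsilon/(4n)$. This changes the right side of (1) by at most $(n+1)\theta$ on $[0,1]^n$. The solution therefore moves by at most $\varepsilon/2$, and we solve the rounded problem to accuracy $\varepsilon/2$.

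For row $j$, its owner finds the largest multiple $t\ge0$ of $\theta$ such that

$$\sum_x\min\{P_j(x),t\}\ge kt.$$

It takes $\rho_j$ to be the left side and sets $B_j=(P_j-t)_+$. The entries of $P_j-B_j$ are at most $t\le\rho_j/k$, so (9) holds. The vector $B_j$ has fewer than $k$ nonzero entries, since otherwise $t+\theta$ would also qualify. Broadcasting all $g_j$, $\rho_j$, and $B_j$ costs $O(mk\lambda)$ bits per link.

To evaluate $T$ at $J$, the owners broadcast the numbers $L_jJ$, rounded down to multiples of $\delta/20$. By (10) this gives an evaluation of the required accuracy, at a cost of $O(m\lambda)$ bits per link. The bound follows.

(b) Assign each state independently and uniformly to one of $8k$ groups, and make one sweep with the indicator vector of each group. Repeat this independently $r=\lceil3\log_2(2m)\rceil$ times, using $O(k\lambda)$ sweeps in all. These sweeps reveal the row sums. Let $\hat P_j(x)$ be the least mass that row $j$ gives to any of the $r$ groups containing $x$.

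Fix $j$, and let $s\ge0$ be the largest number with $\sum_x\min\{P_j(x),s\}\ge2ks$. Equality holds at $s$, and fewer than $2k$ entries of the row exceed $s$.

In one repetition, a given state shares its group with another of these large entries with probability at most $1/4$. The small entries of the other states in its group have expected total at most $s/4$. Their total thus exceeds $s$ with probability at most $1/4$. Consequently, except with probability $mn2^{-r}\le1/(8m)$, every row satisfies

$$P_j\le\hat P_j\le P_j+s\tag{11}$$

with its own value of $s$. We assume (11) from now on. If it fails, the algorithm is simply cut off at the stated number of sweeps.

The algorithm does not know $s$, but it can compute

$$\rho(t)=\sum_xP_j(x)-\sum_x\big(\hat P_j(x)-t\big)_+.$$

It chooses the largest $t\ge0$ with $\rho(t)\ge kt$, and sets $B_j=(\hat P_j-t)_+$ and $\rho_j=\rho(t)$. By (11),

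$$\rho(2s)\ge\sum_x\min\{P_j(x),s\}=2ks,$$

so $t\ge2s$. Using (11) once more, we obtain $0\le P_j(x)-B_j(x)\le t\le\rho_j/k$ for all $x$. Thus (9) holds.

One sweep at $J$ now gives every number $\rho_jL_jJ=P_jJ-B_jJ$, and hence $T(J)$. **Q.E.D.**

## 5. A Lower Bound

The number of sweeps in Proposition 2(b) cannot be reduced by more than logarithmic factors.

**Proposition 3:** Let $n$ be sufficiently large and let $1-\alpha=\varepsilon=n^{-5}$. Suppose a randomized algorithm finds an $\varepsilon$-solution, with probability at least $2/3$, for every turn-based game with $n$ states and at most two controls per state. Then it uses $\Omega(\sqrt n/\log^6n)$ sweeps in the worst case.

**Proof:** Let $h=\lceil\log_2n\rceil$. Choose $k=2^\ell$ with $\sqrt n\,h^2\le k<2\sqrt n\,h^2$, and put

$$K=\lfloor k/(8h^8)\rfloor,\qquad\beta=h\ell\le h^2.$$

An *address* is a string $A\in\{-1,1\}^\beta$. We also read it as $h$ indices $A[1],\dots,A[h]\in\{1,\dots,k\}$.

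For $t\le K$, $j\le h$, and $b\le\beta$, let $\xi_{t,j,b}\in\mathbb R^k$ be independent standard Gaussian vectors. They have at most $n$ entries in all. With probability $1-o(1)$, every entry has absolute value in $[n^{-2},h]$. We then call the sample *regular*.

Fix an address $A_1$, and define the bits of the later addresses by

$$A_{t+1}(b)=\prod_{j=1}^h\operatorname{sign}\xi_{t,j,b}(A_t[j]).\tag{12}$$

We build a game whose solution reveals the bit $A_{K+1}(1)$, and then show that $K-1$ sweeps reveal almost nothing about this bit.

*The game.* Let the sample be regular, and put $\gamma=1-\alpha$ and $M_0=2K+5$. For the moment we allow costs in $[-1,1]$.

A state *represents* a statement *at level* $M$ if its value is at least $M$ when the statement is true and at most $-M$ when it is false. Absorbing states with cost $\pm\gamma M_0$ represent constants at level $M_0$. A cost-free minimizing or maximizing choice between two states computes AND or OR, and lowers a level $M\le M_0$ by at most $\gamma M_0$. By representing both a bit and its negation, we can simulate any Boolean circuit.

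We also need a table lookup. Suppose the states $w_1,\dots,w_k$ represent, at a level $M\in[2,M_0]$, statements of which only the $i$th is true. For a vector $\xi$ and a choice of sign, put

$$p_y=\frac{1\pm\xi(y)/h}{2k}\in[0,1/k].$$

Add states $u$, $a_y$, $b_y$ with the Bellman equations

$$J(a_y)=\alpha\max\{J(w_y),J(u)\},\qquad J(b_y)=\min\{\alpha J(a_y),\,1+\alpha J(u)\},$$

$$J(u)=-\frac1{2k}+\alpha\Big[\sum_yp_yJ(b_y)+\Big(1-\sum_yp_y\Big)J(u)\Big].\tag{13}$$

Fix the values of the $w_y$ and eliminate the $a_y$ and $b_y$. The value of $u$ is then the fixed point of a nondecreasing scalar contraction $\varphi$.

If $J(u)=z$ with $|z|\le M-2$, the first two equations give $J(b_i)=1+\alpha z$, and $J(b_y)=\alpha^2z$ for $y\ne i$. Therefore

$$\Big|\varphi(z)-z-\Big(p_i-\frac1{2k}\Big)\Big|\le4\gamma M_0<\frac{n^{-2}}{2kh}\le\Big|p_i-\frac1{2k}\Big|.$$

So $\varphi(z)-z$ has the sign of $\pm\xi(i)$ throughout $[-(M-2),M-2]$. The fixed point lies beyond the corresponding end of this interval. Thus $u$ represents the statement $\pm\xi(i)>0$ at level $M-2$.

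Stage $t$ of the game decodes the indices $A_t[j]$, performs both lookups for each $\xi_{t,j,b}$, and computes (12). It uses $O(h^3k)$ states and has Boolean depth $O(h)$. The $K$ stages use $O(n/h)$ states, and we pad the game to $n$ states.

The lookups lower the level by $2K$ in total, and the gates by less than one. Some state therefore represents $A_{K+1}(1)=1$ at level 4. Replacing each cost $c$ by $\gamma(1+c)/2$ puts the costs in $[0,1-\alpha]$ and replaces $J^*$ by $(1+\gamma J^*)/2$. An $\varepsilon$-solution of the resulting game determines $A_{K+1}(1)$.

*What the sweeps reveal.* Fix the random choices of the algorithm and allow it $K-1$ sweeps. We answer them by the linear formulas in (13), whether or not the sample is regular. Only the rows of the states $u$ are random. A sweep thus gives at most two inner products of each vector $\xi=\xi_{t,j,b}$ with vectors determined by the earlier answers.

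Let $\Pi$ be the orthogonal projection on the span of the vectors applied to $\xi$ so far. Given the answers, the vectors $\xi$ are independent Gaussians with means $\Pi\xi$ and covariances $I-\Pi$. This follows by conditioning on one inner product at a time.

Put $\eta=h^{-3}$, and let $e_i$ be the $i$th unit vector. Call an index $i$ *hidden* for $(t,j)$ if $\|\Pi e_i\|_2\le\eta$ for all $\beta$ vectors $\xi_{t,j,b}$. Each projection has trace at most $2K$. Hence at most $2K\beta/\eta^2\le k/4$ indices fail to be hidden.

Call an address $A$ *hidden at stage* $t$ if $A[j]$ is hidden for $(t,j)$ for at least one $j$. The fraction of addresses that are not hidden is at most $4^{-h}\le n^{-2}$.

As the answers arrive, $(\Pi\xi)(i)$ is a martingale with conditionally Gaussian increments and accumulated variance $\|\Pi e_i\|_2^2$. By the exponential martingale inequality, the probability that it exceeds $3\eta\sqrt h$ in absolute value while this variance is at most $\eta^2$ is at most $2e^{-9h/2}$. A union bound shows that, outside an event $\mathcal B$ of probability $o(1)$, this happens for no entry.

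Condition on the answers up to some time, and suppose $\mathcal B$ has not yet occurred. At a hidden index, each sign of $\xi(i)$ then has probability at most $\frac12+3h^{-5/2}$. Condition also on all vectors of the stages before $t$, which determines $A_t$. If $A_t$ is hidden, one factor in (12) is nearly unbiased for every $b$, independently over $b$ and of the other factors. Every value of $A_{t+1}$ therefore has conditional probability at most

$$2^{-\beta}\big(1+6h^{-5/2}\big)^\beta\le2\cdot2^{-\beta}.\tag{14}$$

Let $E_r$ be the event that $A_{r+1}$ is hidden at stage $r+1$ after $r$ sweeps. The event $E_0$ is certain. The first $r$ answers determine the vector of sweep $r+1$, and so they determine which addresses will be hidden after that sweep. By (14), the probability that $E_r$ holds, $\mathcal B$ has not yet occurred, and $E_{r+1}$ fails is at most $2n^{-2}$.

It follows that $E_{K-1}$ holds with probability $1-o(1)$. On this event and outside $\mathcal B$, each value of $A_{K+1}(1)$ has conditional probability $\frac12+o(1)$. The algorithm thus finds this bit with probability at most $\frac12+o(1)$. Since the sample is regular with probability $1-o(1)$, a correct algorithm needs at least $K=\Omega(\sqrt n/\log^6n)$ sweeps. **Q.E.D.**

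Proposition 3 also shows that the factor $C$ in Proposition 1 cannot be replaced by $C^{1-c}$ for any fixed $c>0$. Otherwise the proof of Proposition 2(b), with $k=\lceil n^{(1-c)/(2-c)}\rceil$, would use polynomially fewer than $\sqrt n$ sweeps.

## 6. Conclusions

For finite discounted zero-sum stochastic games, $\tilde O(\sqrt n)$ sweeps always suffice, and this is optimal up to logarithms at polynomial horizon and inverse accuracy. The same method uses $\tilde O(m\sqrt n)$ bits per link. When transition probabilities are bounded by $C$ times a known distribution, $\tilde O(C)$ evaluations of the Bellman mapping suffice, whatever the numbers of states and controls.

Three limitations should be noted. We have not shown that the bound on bits is optimal, since Proposition 3 concerns sweeps only. The general monotone mappings of [1] are covered only when they have the form (1) or satisfy Assumption (A). Finally, the nodes proceed in rounds and may perform exponential local computation, so the method gives up the simplicity and the total asynchrony of the algorithm in [1].
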